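\documentclass[preprint,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Priority queues with bursty arrivals on networks with task forwarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A priority queue is saturated if tasks arrive at least as fast as they can be executed. For one such queue the waiting time follows $P_{\rm w}(\tau)\sim\tau^{-\alpha}$ with $\alpha=2-1/a$. Here $a=\gamma-1$ if tasks arrive in power-law bursts with exponent $2<\gamma<3$, and $a=2$ if the bursts have finite variance. We determine $\alpha$, in the sense of the cumulative distribution, for a network of saturated queues. Tasks keep their independent random priorities and are forwarded as independent random walks until they are executed. On a translation-invariant network of spectral dimension $d$ we prove that $\alpha=1+\min\{1,(1+d/2)(1-1/a)\}$. There is thus an upper critical dimension $d_c=2/(a-1)$, from which on $\alpha=2$ whatever the burst exponent. Our bounds match up to constants for $d<d_c$ and up to logarithms otherwise. Two further results hold up to logarithms. Power-law bursts of executions with exponent $\gamma_{\rm out}>2$ cap $\alpha$ at $(2\gamma_{\rm out}-3)/(\gamma_{\rm out}-1)$ in every dimension. Frozen independent differences in the activity of the nodes cap it at $1+d/4$ if forwarding is symmetric and $d>0$. We also give bounds for every finite network with a doubly stochastic forwarding matrix.
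\end{abstract}

\maketitle

\section{Introduction}

The time $\tau$ for which a letter or a job waits before somebody deals with it is broadly distributed, often close to a power law $P_{\rm w}(\tau)\sim\tau^{-\alpha}$~\cite{Barabasi,Vazquez06}. Barab\'asi traced such tails to the habit of doing the most urgent task first. A task list of fixed length then gives $\alpha=1$. If the length is free to vary, as in Cobham's queue~\cite{Cobham}, the outcome depends on the load. Call a queue \emph{saturated} if tasks arrive at least as fast as they can be executed. Grinstein and Linsker found $\alpha=3/2$ for a saturated queue with at most one arrival per step~\cite{GL}. Tasks below a threshold priority are never executed, and the long waits belong to tasks just above it. Formentin and Swart described the backlog near this threshold rigorously~\cite{FS}.

Masuda, Kim, and Kahng (MKK) showed that the value $3/2$ depends on the input~\cite{MKK}. When $n$ tasks arrive in a step with probability $\lambda_n\sim n^{-\gamma}$, a saturated queue has $\alpha=(2\gamma-3)/(\gamma-1)$ for $2<\gamma\le3$ and $\alpha=3/2$ for $\gamma>3$. On the basis of simulations, they also proposed a rule for executions that come in power-law bursts: the smaller of the two burst exponents takes the place of $\gamma$.

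These results concern a person who works alone. In an office or a team of developers, a burst of tasks is passed around, and part of what arrives in one queue is the backlog of the others. One would like to know which exponents survive this coupling and what property of the network selects them. Oliveira and Vazquez coupled two lists of fixed length through a joint task~\cite{OV}. Min, Goh, and Kim simulated networks of such lists and found that $\alpha$ varies with the topology~\cite{MGK}; see Ref.~\cite{Vazquez26} for a recent model of coupled agents.

In this paper, we place an MKK queue at every node of a network and let unexecuted tasks be forwarded at random. For saturated queues on a translation-invariant network of spectral dimension $d$, we prove that
\begin{equation}
\alpha=1+\min\Big\{1,\ \Big(1+\frac d2\Big)\Big(1-\frac1a\Big)\Big\},
\qquad a=\min(\gamma-1,2).
\label{eq:main}
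\end{equation}
The MKK exponents are the case $d=0$. A chain with finite-variance input has $\alpha=7/4$, and for each $\gamma>2$ the exponent is $2$ in high enough dimension. The network averages out bursts of arrivals but not bursts of executions, so the two do not play symmetric roles when $d>0$.

Equation~\eqref{eq:main} has a simple interpretation. Within a time $t$, about $t^{d/2}$ nodes share their work. Their input is of order $t^{1+d/2}$ and fluctuates by $t^{(1+d/2)/a}$. A task waits longer than $t$ if its priority exceeds the threshold by less than the ratio of these two numbers. It also waits that long if the excess is below $1/t$, because it then rarely meets a node with spare capacity.

The closest mathematical work is on two models without priorities. One is the serial harness, a real-valued interface that is averaged deterministically and driven by symmetric noise. Ferrari \emph{et al.} bounded its mean height above a wall~\cite{FFNV}. For noise with exponential tails in $d=1$ they obtained, up to a logarithm, the growth exponent $1/4$ predicted by Lipowsky~\cite{Lipowsky}. Our lower bounds on the queue length follow their arguments. The other is parking, in which cars present at time zero search for fixed spots. Bou-Rabee and Panagiotis obtained its critical scaling, with growth exponent $(4-d)/4$ for $d\le3$, by stopping a random walk in a random scenery~\cite{BP}; see also Ref.~\cite{BPS}. We too stop a random walk and split its lifetime into blocks, and our exponent for frozen activities corresponds to theirs.

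Two difficulties are specific to the present problem. First, the waiting time is a steady-state quantity, while the steady-state queue length can have infinite mean~\cite{MKK}. We avoid that quantity by comparing with a system that starts empty (Lemma~\ref{lem:band}). Second, forwarding adds noise whose strength is the heavy-tailed queue length itself. We absorb this noise in a space-time version of the MKK generating function (Lemma~\ref{lem:gf}).

\section{Model}

Let $V$ be the set of nodes, and let $P$ be a stochastic matrix on $V$ whose columns also sum to one, as they do when $P$ is symmetric. We allow two kinds of network. Either $V$ is finite, or $V$ is a countable group such as $\mathbb Z^d$ and $P$ is invariant under left translations. The \emph{typical node} $o$ is an independent uniform node in the first case and the identity in the second. In both cases a count of tasks per node has the same mean whether we attribute each task to the node where it entered or to the node that holds it.

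The queues start empty. In each step $s=1,2,\dots$, the following happens at every node $v$, with all random choices made independently.
\begin{enumerate}
\item With probability $\lambda_n$, $n$ new tasks arrive. Each gets a priority $x$, uniform on $[0,1]$, which it keeps.
\item The node executes the $b_s(v)$ tasks of highest priority that it holds, or all of them if there are fewer.
\item Each remaining task moves to node $u$ with probability $P(v,u)$. In particular, it stays with probability $P(v,v)$.
\end{enumerate}
We write $f\asymp g$ if $f/g$ lies between two positive constants. Either $\lambda_n\asymp n^{-\gamma}$ for large $n$ with $2<\gamma<3$, and we put $a=\gamma-1$, or $n$ has finite variance, and we put $a=2$. The borderline $\gamma=3$ is treated at the end of Sec.~\ref{sec:wait}.

In the \emph{basic model}, the capacity $b_s(v)$ is $1$ with probability $\mu$ and $0$ otherwise. With a single node this is the MKK queue. In the \emph{extended model}, node $v$ is active in each step with probability $\nu_v$, where the $\nu_v\in[0,1]$ are i.i.d.\ and do not change in time. An inactive node has capacity $0$, and an active one has a freshly drawn capacity $\ell$. Either $\ell\equiv1$, or executions are \emph{bursty}: $\Pr(\ell=k)\asymp k^{-\gamma_{\rm out}}$ for large $k$, with $\kappa=\gamma_{\rm out}-1>1$. The activities are \emph{unequal} if $\nu_v$ is not constant. We put $\mu_v=\nu_v\E\ell$ and $\mu=\E\mu_v$. The basic model is the case $\ell\equiv1$, $\nu_v\equiv\mu$.

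Throughout the paper the queues are saturated, $\av n\equiv\sum_n n\lambda_n\ge\mu>0$, and we exclude the degenerate case $n\equiv\mu$.

A task is \emph{live} if its priority is at least $x_M=1-\mu/\av n$. Live tasks arrive at rate $\mu$ per node. A task executed in the step in which it arrives has waiting time $\tau=1$. Let $\mu F_T(t)$ be the mean number of live tasks that enter at $o$ in step $T$ and have $\tau>t$. All means include the average over the activities. By Lemma~\ref{lem:mono} below, $F_T(t)$ is nondecreasing in $T$. Its limit
\[
F(t)=\lim_{T\to\infty}F_T(t)
\]
is the tail of the steady-state waiting-time distribution. We say that the exponent is $\alpha$ if $F(t)=t^{1-\alpha+o(1)}$.

The network has \emph{spectral dimension} $d\ge0$ if, for all $v\in V$ and $i\ge0$,
\begin{equation}
\max_uP^i(u,v)\le C(1+i)^{-d/2},\qquad
\sum_uP^i(u,v)^2\ge c(1+i)^{-d/2}.
\label{eq:dim}
\end{equation}
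The simple random walk on $\mathbb Z^d$ satisfies Eq.~\eqref{eq:dim}, with or without a probability of staying~\cite{Spitzer}. A fixed finite network has $d=0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the laws of $n$, $\ell$, and $\nu_v$ and, where Eq.~\eqref{eq:dim} is assumed, on $d$ and the constants in it. All bounds are for $t\ge2$.

\begin{theorem}\label{thm:basic}
Consider the saturated basic model on a network of spectral dimension $d$, and let $d_c=2/(a-1)$.
\begin{itemize}
\item[(i)] If $d<d_c$, then $F(t)\asymp t^{-(1+d/2)(1-1/a)}$.
\item[(ii)] If $d\ge d_c$, then $c/t\le F(t)\le C(\log t)^3/t$. This needs only the first inequality in Eq.~\eqref{eq:dim}.
\end{itemize}
\end{theorem}

\begin{table}[h]
\caption{The exponent $\alpha$ of the saturated basic model.}
\label{table}
\begin{tabular*}{\hsize}{@{\extracolsep{\fill}}lcccc}
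\hline
 & $d_c$ & one queue~\cite{MKK} & $0\le d<d_c$ & $d\ge d_c$\\
\hline
$2<\gamma<3$ & $\frac{2}{\gamma-2}$ & $\frac{2\gamma-3}{\gamma-1}$ & $1+\frac{(d+2)(\gamma-2)}{2(\gamma-1)}$ & $2$\\
$\gamma>3$ & $2$ & $\frac32$ & $\frac{6+d}{4}$ & $2$\\
\hline
\end{tabular*}
\end{table}

In the next two statements, a term marked $[\,\cdot\,]_{\rm b}$ is present only if executions are bursty, and a term marked $[\,\cdot\,]_{\rm u}$ only if activities are unequal.

\begin{theorem}\label{thm:ext}
Consider the saturated extended model on a network of spectral dimension $d$. If activities are unequal, assume also that $d>0$ and that $P$ is symmetric. Then
$c\,t^{1-\alpha}(\log t)^{-C}\le F(t)\le C\,t^{1-\alpha}(\log t)^3$, where
\begin{equation}
\alpha=1+\min\Big\{1,\ \Big(1+\frac d2\Big)\Big(1-\frac1a\Big),\
\Big[\frac{\gamma_{\rm out}-2}{\gamma_{\rm out}-1}\Big]_{\rm b},\ \Big[\frac d4\Big]_{\rm u}\Big\}.
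\label{eq:ext}
\end{equation}
\end{theorem}

These exponents come from an estimate that does not need Eq.~\eqref{eq:dim}. Define
\begin{equation}
\sigma_v(t)=\Big(\sum_{i=0}^{t-1}\sum_uP^i(u,v)^a\Big)^{1/a},\qquad
\Gamma_v(t)=\Big(\sum_u\Big(\sum_{i=0}^{t-1}P^i(u,v)\Big)^2\Big)^{1/2},
\end{equation}
and let $S_v(t)=\sigma_v(t)+[t^{1/\kappa}]_{\rm b}+[\Gamma_v(t)]_{\rm u}$. Note that $\sigma_v(t)\ge1$.

\begin{theorem}\label{thm:any}
For the saturated extended model on any network of the two kinds above,
\[
c\,\E S_o(t)\le\sum_{i=1}^tF(i)\le C(\log t)^2\max_vS_v(t).
\]
The constants do not depend on $V$ or $P$.
\end{theorem}

When all nodes are equivalent, the two sides differ only by a factor of order $(\log t)^2$. Any probability vector $p$ satisfies $(\max p)^{a-2}\sum p^2\le\sum p^a\le(\max p)^{a-1}$. Hence Eq.~\eqref{eq:dim} gives
\begin{equation}
\sigma_v(t)^a\asymp\sum_{i=1}^{t}i^{-d(a-1)/2},
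\label{eq:sigma}
\end{equation}
where the upper bound uses only the first inequality in Eq.~\eqref{eq:dim}. This sum stops growing as a power of $t$ at $d=d_c$.

\subsection*{Reduction to the queue length}

Give each task, when it enters, the whole path that it will follow until it is executed. This couples systems with different sets of tasks.

\begin{lemma}\label{lem:mono}
If tasks are added or capacities are lowered, no task is executed earlier, and the unused capacity of a node in a step does not increase.
\end{lemma}

\begin{proof}
Suppose that, before the executions in some step, every task present in the original system is present in the modified one. If the modified system executes such a task, the task ranks within the capacity of its node there, and hence also in the original system. The inclusion therefore persists, and both claims follow by induction.
\end{proof}

The \emph{margin} of a live task is $\av n(x-x_M)$, which is uniform on $[0,\mu]$. For $0\le\epsilon\le\mu$, the \emph{$\epsilon$-system} consists of the tasks of margin at least $\epsilon$. It is unaffected by the other tasks. For this system, let $Q_s(v)$ be the number of tasks at $v$ after the executions in step $s$, and let $Q'_s(v)$ be the number after forwarding. Let $I_s(v)$ be the unused capacity, and let $\xi_s(v)$ be the number of new tasks minus $b_s(v)$. Then $\E\xi_s(v)=-\epsilon$, $Q_0=Q'_0=0$, and
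\begin{equation}
Q_s(v)=Q'_{s-1}(v)+\xi_s(v)+I_s(v),\qquad I_s(v)=0\ \text{ unless }\ Q_s(v)=0.
\label{eq:rec}
\end{equation}
Put $\rho_\epsilon(t)=\E Q_t(o)$. Taking means in Eq.~\eqref{eq:rec} gives
\begin{equation}
\sum_{s=1}^t\E I_s(o)=\epsilon t+\rho_\epsilon(t).
\label{eq:balance}
\end{equation}

Tag a task of margin $\epsilon$ that enters at $o$ in step $T$. Its burst has the size-biased law $n\lambda_n/\av n$, and the law of the other tasks does not depend on its margin. It is executed in the first step in which its node has capacity left unused by the other tasks of the $\epsilon$-system. If $f_T(\epsilon,t)$ is the probability that it has $\tau>t$, then
\begin{equation}
F_T(t)=\frac1\mu\int_0^\mu f_T(\epsilon,t)\,d\epsilon .
\label{eq:palm}
\end{equation}
Starting a system one step earlier adds tasks. By Lemma~\ref{lem:mono}, $f_T$ is therefore nondecreasing in $T$, $\rho_\epsilon(t)$ is nondecreasing in $t$, and $\E I_s(o)$ is nonincreasing in $s$. Also, $\rho_\epsilon(t)$ is nonincreasing in $\epsilon$.

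\begin{lemma}\label{lem:band}
For every $t\ge1$,
\[
\rho_0(t)\le\mu\sum_{i=1}^tF(i)\le\int_0^\mu\min\Big\{t,\ \frac{2\rho_{\epsilon/2}(t)}{\epsilon}\Big\}\,d\epsilon .
\]
\end{lemma}

\begin{proof}
Sorting the tasks present in step $t$ by their arrival times gives $\rho_0(t)=\mu\sum_{j=1}^tF_j(t-j+1)$. This proves the first inequality.

For the second, fix $T$ and $\epsilon>0$, and consider the window of steps $T,\dots,T+t-1$. A \emph{band task} is one that enters during the window with margin in $[\epsilon/2,\epsilon)$. On average $\epsilon t/2$ band tasks enter per node. Let $\mathsf A$ be the $\epsilon$-system, and let $\mathsf A^+$ be $\mathsf A$ together with the band tasks.

By Eq.~\eqref{eq:balance} and the monotonicity of $\rho_\epsilon$, the mean capacity per node that $\mathsf A$ leaves unused in the window is at least $\epsilon t$. During the window, $\mathsf A^+$ contains an $\epsilon/2$-system whose first step is $T$. By Lemma~\ref{lem:mono}, it leaves at most $\epsilon t/2+\rho_{\epsilon/2}(t)$ unused. The difference between the two unused capacities is the number of band tasks executed. Hence on average at most $\rho_{\epsilon/2}(t)$ band tasks per node remain at the end of the window.

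A band task cannot be executed before it meets capacity left unused by $\mathsf A$. If it enters in step $j$, it therefore remains with probability at least $f_j(\epsilon,T+t-j)\ge f_T(\epsilon,T+t-j)$. Thus
\[
\frac\epsilon2\sum_{i=1}^tf_T(\epsilon,i)\le\rho_{\epsilon/2}(t).
\]
The sum is also at most $t$. Insert both bounds into Eq.~\eqref{eq:palm} and let $T\to\infty$.
\end{proof}

\section{The queue length}\label{sec:length}

In this section we find $\rho_0(t)$ up to a logarithm. For $0\le r\le s$, define
\begin{equation}
h_r(v,s)=\sum_uQ_r(u)P^{s-r}(u,v),\qquad
L_r(v,s)=\sum_{j=r+1}^s\sum_uI_j(u)P^{s-j}(u,v).
\end{equation}
These are the queue length at time $r$ and the capacity left unused since then, as seen from node $v$ at time $s$.

Replace $\ell$ by $\min(\ell,B)$ for an integer $B\ge1$, and put $m_B=\E\min(\ell,B)^2$. If $\ell\equiv1$ we take $B=1$, and nothing changes. The symbols $\mu_u$ and $\mu$ keep their untruncated values. Let $\mathcal P_u(z)=\E[z^{\xi_s(u)}\mid\nu_u]$. In the basic model this is the one-step generating function of MKK.

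For $0\le y\le1$ we have $(1-y)^n\le1-ny+\min(ny,n^2y^2)$, and the mean of the last term is at most $Cy^a$. Apply this with $y=g(\mu-\epsilon)/\av n$, which accounts for the fraction of tasks that belong to the $\epsilon$-system. For $bg\le1/2$ we have $(1-g)^{-b}\le(1-bg)^{-1}\le1+bg+2b^2g^2$. Together these give
\begin{equation}
\log\mathcal P_u(1-g)\le(\epsilon+\mu_u-\mu)g+Cg^a+2m_Bg^2,\qquad 0\le g\le\frac1{2B}.
\label{eq:logP}
\end{equation}

The next lemma rests on an exponential martingale that includes the unused capacity. Martingales with such a boundary term are standard for one queue~\cite{KW}.

\begin{lemma}\label{lem:gf}
Fix $v$, $r\le s$, and $0<\theta\le1/(2B)$, and put $g_j(u)=\theta P^{s-j}(u,v)$. In the truncated $\epsilon$-system, given the activities,
\[
\E\Big[(1-\theta)^{Q_s(v)}\,e^{\theta[h_r(v,s)+L_r(v,s)]}\,\Big|\,\nu\Big]
\le\prod_{j=r+1}^s\prod_u\mathcal P_u\big(1-g_j(u)\big).
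\]
\end{lemma}

\begin{proof}
For $r\le j\le s$, let
\[
M_j=\prod_u\big(1-g_j(u)\big)^{Q_j(u)}\ \prod_{i=r+1}^j\prod_u\big(1-g_i(u)\big)^{-I_i(u)} .
\]
Each $g_j$ is summable, so $0<M_j<\infty$ almost surely. A task forwarded from $w$ to a random node $u$ contributes a factor $1-g_j(u)$, whose mean is $1-\sum_uP(w,u)g_j(u)=1-g_{j-1}(w)$. The tasks move independently, and $Q_j-I_j=Q'_{j-1}+\xi_j$. Given the activities and the history up to the executions in step $j-1$, the mean of $M_j$ is therefore $M_{j-1}\prod_u\mathcal P_u(1-g_j(u))$. So $\E[M_s/M_r\mid\nu]$ equals the right-hand side of the claim. Now use $(1-g)^{-1}\ge e^g$ in $1/M_r$ and in the factors that contain $I$.
\end{proof}

We also use a \emph{backward walk} $X_t,X_{t-1},\dots,X_0$, independent of the queues, which steps from $v$ to $u$ with probability $P(u,v)$. Let $\E^X$ denote the mean over its steps alone, and let
\begin{equation}
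\omega=\min\{i\ge0:\ Q_{t-i}(X_{t-i})=0\}\le t
\end{equation}
be its first-passage time to an empty queue. The function $\phi_r=h_r+L_r$ satisfies $\phi_r(\cdot,r)=Q_r$ and
\[
\phi_r(v,s)=I_s(v)+\sum_uP(u,v)\phi_r(u,s-1),\qquad s>r .
\]
Since $I$ vanishes at nonempty queues, $\phi_r$ is a martingale along the backward walk until the walk reaches an empty queue or time $r$. Hence
\begin{equation}
\phi_r(X_t,t)=\E^X\phi_r(X_{s^*},s^*),\qquad s^*=\max(t-\omega,r).
\label{eq:stop}
\end{equation}

\begin{lemma}\label{lem:rho}
In the setting of Theorem~\ref{thm:any}, $c\,\E S_o(t)\le\rho_0(t)\le C\log t\,\max_vS_v(t)$.
\end{lemma}

\begin{proof}
{\sf Upper bound.} Let $\epsilon=0$, $S=\max_vS_v(t)$, and $\theta=1/(4S)$. If executions are bursty, let $B=\lceil t^{1/\kappa}\rceil$. Then $\theta\le1/(2B)$. Truncation can only lengthen the queues, and it removes a mean capacity of at most $CtB^{1-\kappa}\le CS$ per node in $t$ steps. Taking means in Eq.~\eqref{eq:rec} for the truncated system gives
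\begin{equation}
\rho_0(t)\le CS+\sum_{s=1}^t\E I_s(o)=CS+\E L_0(o,t).
\label{eq:rhoL}
\end{equation}

Apply Lemma~\ref{lem:gf} with $r=0$ and $s\le t$, and use Eq.~\eqref{eq:logP}. The $\mu_u-\mu$ are independent, centered, and bounded. By Hoeffding's lemma, the average over the activities contributes a factor of at most $\exp[C\theta^2\Gamma_v(t)^2]\le C$; for equal activities the factor is $1$. Moreover $\theta\sigma_v(t)\le1$ and $\sum_{i<t}\sum_uP^i(u,v)^2\le\min(t,S^2)$. Therefore
\[
\E\big[e^{\theta L_0(v,s)};\,Q_s(v)=0\big]\le C\exp\big[2m_B\theta^2\min(t,S^2)\big].
\]
If executions are bursty with $\kappa<2$, then $m_B\le CB^{2-\kappa}$ and $m_B\theta^2t\le CtB^{-\kappa}\le C$. In all other cases $m_B\le C\log t$. So the right-hand side is at most $t^C$.

Start the backward walk at $o$. Equation~\eqref{eq:stop} with $r=0$ and Jensen's inequality give
\[
e^{\theta\E L_0(o,t)}\le\E e^{\theta L_0(X_{s^*},s^*)}
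\le\sum_{s=0}^t\E\big[e^{\theta L_0(X_s,s)};\,Q_s(X_s)=0\big]\le(t+1)t^C .
\]
With Eq.~\eqref{eq:rhoL}, this proves the upper bound.

{\sf Lower bound.} We return to the untruncated $0$-system. Condition on all arrivals and capacities, drop $I$ from Eq.~\eqref{eq:rec}, and iterate. The conditional mean of $Q_t(v)$ is nonnegative and at least
\[
Y_v=\sum_{j=1}^t\sum_uP^{t-j}(u,v)\xi_j(u).
\]
As $\E Y_v=0$, we get $\E Q_t(v)\ge\frac12\E|Y_v|$.

By Jensen's inequality, $\E|Y_v|$ does not increase when $Y_v$ is replaced by a conditional mean. Its mean given the arrivals is a weighted sum of the centered numbers of live arrivals. These are i.i.d.\ and not constant. For $a<2$ their tail is of order $z^{-a}$, because each task is live with a fixed positive probability. Lemma~\ref{lem:sums}(a) in the Appendix gives $\E|Y_v|\ge c\sigma_v(t)$. The mean of $Y_v$ given the activities is $\sum_u(\mu-\mu_u)\sum_{i<t}P^i(u,v)$. For unequal activities, the same lemma with exponent $2$ gives $\E|Y_v|\ge c\Gamma_v(t)$.

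Finally, let executions be bursty. The function $\psi(y)=\E(\ell-y)^+$ is convex, decreasing, and at least $c(1+y)^{1-\kappa}$ for $y\ge0$. In a step $s\le t$, node $o$ is active with probability $\bar\nu=\E\nu_o$. Given this, the mean number of tasks that it holds before the executions is at most $(\rho_0(t)+\mu)/\bar\nu$. Equation~\eqref{eq:balance} and Jensen's inequality give
\[
\rho_0(t)\ge t\,\bar\nu\,\psi\big((\rho_0(t)+\mu)/\bar\nu\big)\ge ct\,(1+\rho_0(t))^{1-\kappa}.
\]
We already know that $\rho_0(t)\ge c$, so $\rho_0(t)\ge ct^{1/\kappa}$.
\end{proof}

\section{First passage to an empty queue}\label{sec:passage}

One logarithm was lost in Lemma~\ref{lem:rho}, and another would be lost by replacing $\rho_{\epsilon/2}$ with $\rho_0$ in Lemma~\ref{lem:band}. We now remove both for the basic model with $d<d_c$. In this section
\[
H=1-(1+d/2)(1-1/a)\in(0,1),
\]
so that $\sigma_v(t)\asymp t^H$ by Eq.~\eqref{eq:sigma}. All bounds are uniform in $\epsilon$ and in the starting node $X_t$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

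Define
\begin{equation}
D_r(v,s)=h_r(v,s)+L_r(v,s)-\epsilon(s-r)-Q_s(v).
\label{eq:D}
\end{equation}
Let $\eta_j(u)=Q'_{j-1}(u)-\sum_wQ_{j-1}(w)P(w,u)$ be the forwarding noise. Iterating Eq.~\eqref{eq:rec} shows that
\begin{equation}
D_r(v,s)=-\sum_{j=r+1}^s\sum_uP^{s-j}(u,v)\,\big[\xi_j(u)+\epsilon+\eta_j(u)\big].
\label{eq:noise}
\end{equation}
In particular $\E D_r(v,s)=0$. For $\theta\le1/2$ we have $1-\theta\ge e^{-\theta-\theta^2}$. Lemma~\ref{lem:gf} and Eq.~\eqref{eq:logP} therefore give
\begin{equation}
\E\exp\big\{\theta\,[D_r(v,s)-\theta Q_s(v)]\big\}\le\exp\big\{C\theta^a(s-r)^{aH}\big\},\qquad 0<\theta\le\tfrac12 .
\label{eq:expD}
\end{equation}

\begin{lemma}\label{lem:chain}
For $0\le r<t$ and $m=t-r$, let $\Xi_{r,t}$ be the largest value of $D_r(X_s,s)^+$ over the times $r<s\le t$ with $Q_s(X_s)=0$, or zero if there are none. Then
\[
\|\Xi_{r,t}\|_2\le C\big(m^H+\epsilon\,m^{1-H}\big).
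\]
\end{lemma}

\begin{proof}
Let $K$ be the least integer with $2^K>m$. For $r<s\le t$ and $0\le k\le K$, put
\[
r_k=r_k(s)=r+2^k\lfloor(s-r)/2^k\rfloor,\qquad\theta_k=\tfrac12\,2^{-kH}.
\]
Then $r_0=s$, $r_K=r$, and $s-r_k<2^k$. For $1\le k\le K$, define
\[
Z_k=\max_{r<s\le t}\big[D_{r_k}(X_s,s)-D_{r_{k-1}}(X_s,s)-\theta_kh_{r_{k-1}}(X_s,s)\big]^+ .
\]

The range of $s$ splits into at most $2^{K-k+1}$ intervals on which $(r_k,r_{k-1})$ takes a constant value $(y,y')$, with $0\le y'-y<2^k$. On such an interval, Eq.~\eqref{eq:noise} shows that the expression in brackets equals
\[
\sum_uP^{s-y'}(u,X_s)\,\big[D_y(u,y')-\theta_kQ_{y'}(u)\big].
\]
Given the queues, this is a martingale as $s$ decreases from $t$ to $y'$. Multiply it by $\theta_k$ and exponentiate to get a submartingale. By Eq.~\eqref{eq:expD}, the last value of this submartingale has unconditional mean at most $C$. Doob's maximal inequality and a sum over the intervals give $\Pr(Z_k>z)\le C2^{K-k}e^{-\theta_kz}$. Hence
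\[
\|Z_k\|_2\le C\,2^{kH}(K-k+1).
\]

Now suppose that $Q_s(X_s)=0$, and evaluate all functions at $(X_s,s)$. Since $L\ge0$, Eq.~\eqref{eq:D} gives $h_{r_{k-1}}\le D_{r_{k-1}}+\epsilon2^k$. It follows that
\[
D_{r_k}\le(1+\theta_k)D_{r_{k-1}}+\epsilon\theta_k2^k+Z_k,\qquad D_{r_0}=0 .
\]
The product $\prod_{k\ge1}(1+\theta_k)$ is finite, so $\Xi_{r,t}\le C\sum_{k=1}^K(Z_k+\epsilon2^{k(1-H)})$. Taking norms proves the claim.
\end{proof}

The next lemma shows that the queue length decays as a power of the margin once $\epsilon$ exceeds $t^{H-1}$.

\begin{lemma}\label{lem:decay}
We have $\rho_0(t)\le Ct^H$. Moreover, there is $\delta>0$ such that, for $0<\epsilon\le\mu$,
\[
\rho_\epsilon(t)\le Ct^H\big[(\epsilon t^{1-H})^{-\delta}+t^{-\delta H/2}\big].
\]
\end{lemma}

\begin{proof}
Let $X_t=v$ and $m=t-r$, and apply Eq.~\eqref{eq:stop}. Its left-hand side is $Q_t(v)+D_r(v,t)+\epsilon m$. If $\omega<m$, the stopped value is at most $\Xi_{r,t}+\epsilon(m-\omega)$. Otherwise it is $Q_r(X_r)$. Therefore
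\begin{equation}
Q_t(v)+\epsilon\,\E^X\min(\omega,m)\le-D_r(v,t)+\E^X\big[\Xi_{r,t}+Q_r(X_r)\mathbf 1_{\omega\ge m}\big].
\label{eq:key}
\end{equation}

Put $R=\epsilon t^{1-H}$, and assume first that $0\le R\le t^{H/2}$. Use Eq.~\eqref{eq:key} with $r=0$, at time $t$ and at all earlier times. Lemma~\ref{lem:chain} then gives, for all $v$ and $s\le t$,
\begin{equation}
\E Q_s(v)\le Ct^H,\qquad\epsilon\,\E\omega\le Ct^H .
\label{eq:first}
\end{equation}
The case $\epsilon=0$ is the first claim.

We also need a moment of order $p=(1+a)/2$. By Lemma~\ref{lem:sums}(b), the part of $D_0(v,s)$ that comes from $\xi+\epsilon$ in Eq.~\eqref{eq:noise} has $L^p$ norm at most $C\sigma_v(s)\le Ct^H$. The part that comes from $\eta$ is a sum of martingale differences. With $g_j(u)=P^{s-j}(u,v)$, its variance is
\[
\sum_{j=1}^s\sum_w\E Q_{j-1}(w)\Big[\sum_uP(w,u)g_j(u)^2-g_{j-1}(w)^2\Big].
\]
Each bracket is nonnegative. The columns of $P$ sum to one, so the brackets add up to $\sum_u[g_s(u)^2-g_0(u)^2]\le1$. By Eq.~\eqref{eq:first} the variance is at most $Ct^H$. Thus $\|D_0(v,s)\|_p\le Ct^H$, and Eq.~\eqref{eq:key} with $r=0$ yields
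\begin{equation}
\|Q_s(v)\|_p\le Ct^H\qquad(v\in V,\ s\le t).
\label{eq:pth}
\end{equation}

Now let $1\le R\le t^{H/2}$, and choose $m=\lceil t/\sqrt R\rceil\le t$. Equation~\eqref{eq:first} gives $\E\omega\le Ct/R$, so $\Pr(\omega\ge m)\le CR^{-1/2}$. The walk is independent of the queues, so Eq.~\eqref{eq:pth} also holds for $Q_r(X_r)$. Take means in Eq.~\eqref{eq:key}, and use Lemma~\ref{lem:chain} and H\"older's inequality:
\[
\rho_\epsilon(t)\le C\big(m^H+R+t^HR^{-(1-1/p)/2}\big)\le Ct^HR^{-\delta},
\qquad\delta=\tfrac12\min(H,1-1/p).
\]
In the last step we used $R\le t^H/R$. The cases $R<1$ and $R>t^{H/2}$ follow from the monotonicity of $\rho_\epsilon$ in $\epsilon$, by comparison with $R=0$ and $R=t^{H/2}$, respectively.
\end{proof}

\section{The waiting-time distribution}\label{sec:wait}

Split the integral in Lemma~\ref{lem:band} at $\epsilon=\mu/t$ and use $\rho_{\epsilon/2}\le\rho_0$. This gives
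\[
\rho_0(t)\le\mu\sum_{i=1}^tF(i)\le\mu+2\rho_0(t)\log t .
\]
Together with Lemma~\ref{lem:rho}, it proves Theorem~\ref{thm:any}.

To pass from the sum to $F$ itself, suppose that, for some $0<H<1$ and $k\ge0$,
\begin{equation}
ct^H\le\sum_{i=1}^tF(i)\le Ct^H(\log t)^k\qquad(t\ge2).
\label{eq:sum}
\end{equation}
Since $F$ is nonincreasing, $tF(t)$ is at most the sum. For $T=\lceil At(\log t)^{k/H}\rceil$ with a large constant $A$, we also have $TF(t)\ge\sum_{t<i\le T}F(i)\ge cT^H/2$. Hence
\begin{equation}
c\,t^{H-1}(\log t)^{-k(1-H)/H}\le F(t)\le C\,t^{H-1}(\log t)^k .
\label{eq:taub}
\end{equation}

\noindent
{\sf Case (i): the basic model with $d<d_c$.} Take $H$ as in Sec.~\ref{sec:passage}. Split the integral in Lemma~\ref{lem:band} at $\epsilon_0=\mu t^{H-1}$, and apply Lemma~\ref{lem:decay}:
\[
\mu\sum_{i=1}^tF(i)\le\mu t^H+Ct^H\int_{\epsilon_0}^\mu\big[(\epsilon t^{1-H})^{-\delta}+t^{-\delta H/2}\big]\frac{d\epsilon}\epsilon\le Ct^H .
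\]
Theorem~\ref{thm:any} and Eq.~\eqref{eq:sigma} supply the matching lower bound. Equation~\eqref{eq:taub} with $k=0$ proves Theorem~\ref{thm:basic}(i).

\medskip\noindent
{\sf Case (ii): $\ell\equiv1$ and $\max_vS_v(t)\le C\log t$.} By Eq.~\eqref{eq:sigma}, this includes the setting of Theorem~\ref{thm:basic}(ii). Theorem~\ref{thm:any} gives $F(t)\le C(\log t)^3/t$. We show that $F(t)\ge c/t$.

Follow an independent forwarding path from $o$ during steps $T,\dots,T+t-1$. Let $U(k)$ be the mean unused capacity of the $\epsilon$-system along the path, when exactly $k$ tasks of that system enter at $o$ in step $T$. By Lemma~\ref{lem:mono}, $U(k)\le U(0)$. Since $\E I_s(o)$ is nonincreasing, Eq.~\eqref{eq:balance} bounds the average of $U(k)$ over the law of $k$ by
\[
t\,\E I_T(o)\le t\,[\epsilon+\rho_0(T)/T].
\]
The number of live arrivals is a nonconstant integer with mean $\mu\le1$, so $\Pr(k=0)\ge c$ uniformly in $\epsilon$. Therefore $U(0)\le Ct[\epsilon+\rho_0(T)/T]$.

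Whatever the size of its burst, a tagged task of margin $\epsilon$ is executed within $t$ steps with probability at most $U(0)$. Lemma~\ref{lem:rho} gives $\rho_0(T)/T\to0$, so $\lim_Tf_T(\epsilon,t)\ge1-C\epsilon t$. Integrating over $0\le\epsilon\le c/t$ in Eq.~\eqref{eq:palm} yields $F(t)\ge c/t$. This proves Theorem~\ref{thm:basic}(ii).

\medskip\noindent
{\sf Case (iii): the extended model.} If $P$ is symmetric, then $\Gamma_v(t)^2=\sum_{i,j<t}P^{i+j}(v,v)$ and $P^{2i}(v,v)=\sum_uP^i(u,v)^2$. Equation~\eqref{eq:dim} gives
\[
\Gamma_v(t)^2\asymp\sum_{i=1}^ti^{1-d/2}.
\]
Let $H=2-\alpha$, with $\alpha$ as in Eq.~\eqref{eq:ext}. Under the assumptions of Theorem~\ref{thm:ext} we have $0\le H<1$. The last display and Eq.~\eqref{eq:sigma} show that $ct^H\le S_v(t)\le Ct^H\log t$. If $H>0$, Theorem~\ref{thm:any} gives Eq.~\eqref{eq:sum} with $k=3$, and Eq.~\eqref{eq:taub} applies. If $H=0$, executions are not bursty and we are in case (ii). This proves Theorem~\ref{thm:ext}.

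\medskip
In all three cases $F(t)\to0$, so every live task is eventually executed. The other tasks can use only the capacity left by the live ones. By Eq.~\eqref{eq:balance}, this is $\rho_0(T)=o(T)$ per node up to time $T$. Thus $F$ is also the long-run waiting-time tail of all executed tasks.

For $\gamma=3$, the upper bound of Theorem~\ref{thm:any} holds with every $a<2$, because its proof uses only $\Pr(n>z)\le Cz^{-a}$. The lower bound holds with $a=2$, because Lemma~\ref{lem:sums}(a) needs no second moment. The proof of $F(t)\ge c/t$ needs only $\ell\equiv1$ and $\rho_0(T)=o(T)$. Repeating the argument for Eq.~\eqref{eq:taub} with $T=\lceil t^{1+\beta}\rceil$ and arbitrarily small $\beta>0$, we find that the exponent is given by Eq.~\eqref{eq:ext} with $a=2$.

\section{Discussion and Summary}

For saturated priority queues coupled by random forwarding, the waiting-time exponent is fixed by the burst exponent and the spectral dimension (Table~\ref{table}). Heavier bursts raise the upper critical dimension, which is $2/(\gamma-2)$ for $2<\gamma<3$. With $\gamma=5/2$, for example, the dimensions $d=0,1,2,3,4$ give $\alpha=4/3,\ 3/2,\ 5/3,\ 11/6,\ 2$. A measured value $\alpha=3/2$ therefore does not identify a single queue with light-tailed input.

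At $d=0$, Eq.~\eqref{eq:ext} agrees with the rule of MKK that the smaller burst exponent decides. For $d>0$ the rule fails. On the square lattice, arrival bursts with exponent $5/2$ give $\alpha=5/3$, whereas execution bursts with the same exponent and finite-variance arrivals give $\alpha=4/3$. Surplus tasks can be forwarded, but surplus capacity is lost at the node where it occurs. With equal activities and $d\ge d_c$, the MKK expression $(2\gamma-3)/(\gamma-1)$ survives with $\gamma_{\rm out}$ in place of $\gamma$, and it then holds beyond $\gamma_{\rm out}=3$.

Theorem~\ref{thm:any} also describes finite teams. In the basic model with $N$ nodes and $P(u,v)=1/N$, we have $\sigma_v(t)^a=1+(t-1)N^{1-a}$. The mean of $\min(\tau,t)$ is then at most of order $(\log t)^2$ until $t$ reaches $N^{a-1}$. After that it grows with the single-queue exponent $1/a$, up to logarithms. For power-law bursts with $2<\gamma<3$ the crossover time is $N^{\gamma-2}$, which can be short even for a large team.

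Several questions remain open. We have not found the exact logarithmic factors in Theorems~\ref{thm:basic}(ii) and~\ref{thm:ext}, and we bound the cumulative distribution rather than $P_{\rm w}(\tau)$ at each $\tau$. Unsaturated queues and bursts with $\gamma\le2$ are not treated. Finally, Lemma~\ref{lem:gf} relies on tasks being forwarded independently of one another. Rules in which people pass work to their least busy neighbor would need a different argument.

\appendix
\section*{Appendix: Weighted sums of independent variables}

We record two standard estimates.

\begin{lemma}\label{lem:sums}
Let $y_i$ be i.i.d.\ with mean zero, let $w_i>0$ be summable, and let $1<a\le2$. Put $Y=\sum_iw_iy_i$ and $\sigma=(\sum_iw_i^a)^{1/a}$.
\begin{itemize}
\item[(a)] Suppose that $a=2$ and $y_i$ is not constant, or that $a<2$ and $\Pr(|y_i|>z)\ge cz^{-a}$ for $z\ge1$. Then $\E|Y|\ge c\sigma$.
\item[(b)] Suppose that $a=2$ and $\E y_i^2\le C$, or that $a<2$ and $\Pr(|y_i|>z)\le Cz^{-a}$ for $z>0$. Then $\|Y\|_p\le C_p\sigma$ for $1\le p<a$.
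\end{itemize}
The constants do not depend on the weights.
\end{lemma}

\begin{proof}
(a) The Marcinkiewicz--Zygmund inequality~\cite{CT} states that $\E|Y|\ge c\,\E(\sum_iw_i^2y_i^2)^{1/2}$ with an absolute constant $c$. For $a=2$, convexity of the Euclidean norm bounds the last mean from below by $\sigma\E|y_i|$. For $a<2$, we have $\sigma/w_i\ge1$, and hence $\sum_i\Pr(w_i|y_i|>\sigma)\ge c$. By independence, some $w_i|y_i|$ exceeds $\sigma$ with probability at least $1-e^{-c}$, which proves the claim.

(b) For $a=2$, compute the variance. For $a<2$, fix $z>0$, split each $w_iy_i$ according to whether its absolute value exceeds $z$, and center both parts. The sum of the large parts has mean absolute value at most $C\sigma^az^{1-a}$. The sum of the small parts has variance at most $C\sigma^az^{2-a}$. The inequalities of Markov and Chebyshev give $\Pr(|Y|>z)\le C(\sigma/z)^a$. Integrating over $z$ proves the claim.
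\end{proof}

\end{document}
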